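# Necessity of Coercivity Conditions for Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

For pseudomonotone, upper hemicontinuous operators with $w^*$-compact convex values on a reflexive space, the usual coercivity conditions hold exactly when the solution set of the variational inequality is non-empty and weakly compact. We ask in which Banach spaces this remains true on all closed convex domains. For the dual coercivity condition, these are precisely the reflexive spaces. For the standard condition, assuming the Continuum Hypothesis, they are precisely the reflexive spaces and the spaces with Corson's property (C) and a $w^*$-separable dual. Without additional axioms, a subspace of a weakly compactly generated space qualifies for the standard condition if and only if it is reflexive or its density is less than the bounding number $\mathfrak b$. In particular, for $c_0(\omega_1)$ the question is independent of ZFC.

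**Key words:** Variational inequalities, coercivity, pseudomonotonicity, reflexivity, property (C), bounding number.

# 1 Introduction

A coercivity condition replaces compactness of the domain in existence theorems for variational inequalities. Such a condition is best possible if it follows from the conclusion that it is meant to ensure. Crouzeix [6] found a condition of this kind for pseudomonotone operators in finite dimensions. Daniilidis and Hadjisavvas [7] then considered the standard condition (C1), its variant (C2), and a dual condition (C3), all recalled below. Under the usual assumptions on the operator, each of them makes the solution set non-empty and weakly compact in an arbitrary Banach space. The converse was proved in [7] for reflexive spaces. Related results were later obtained for quasimonotone operators [2] and for equilibrium problems [3].

Reflexivity is known to be essential for the *sufficiency* of growth conditions expressed through the norm; see [9], [16], and the version of James' theorem in [13]. These results do not concern the *necessity* of (C1)–(C3), where one has a single problem whose solution set is already known to be weakly compact. To our knowledge, the spaces in which necessity holds have not been identified.

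We study this question for the operators considered in [7], and find that the conditions behave very differently. Condition (C3) is necessary on a given domain if and only if the bounded subsets of that domain are relatively weakly compact. Thus the equivalence proved in [7] characterizes reflexivity. For (C1), required on all closed convex domains in $X$, the answer involves the $w^*$-density $\tau(X)$ of the dual and the bounding number $\mathfrak b$:

- if $\tau(X)$ is countable, (C1) is necessary if and only if $X$ has Corson's property (C);
- if $\tau(X)\ge\mathfrak b$, (C1) is necessary if and only if $X$ is reflexive;
- if $X$ is a subspace of a weakly compactly generated space, (C1) is necessary if and only if $X$ is reflexive or has density less than $\mathfrak b$.

These three statements are theorems of ZFC. All our counterexamples are monotone operators with a unique solution. When $\mathfrak b=\aleph_1$, for instance under the Continuum Hypothesis, the first two statements cover every Banach space. When $\mathfrak b>\aleph_1$, some spaces with $\aleph_0<\tau(X)<\mathfrak b$ remain unclassified. The dependence on set theory cannot be removed, even for monotone linear complementarity problems (Corollary 15).

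# 2 Solution sets, coercivity conditions and weak compactness

Throughout, $X$ is a real Banach space with closed unit ball $B$, and $K\subseteq X$ is non-empty, closed and convex. The value of $x^*\in X^*$ at $x$ is written $(x^*,x)$ or $x^*(x)$. An operator $T:K\to2^{X^*}\setminus\{\emptyset\}$ is pseudomonotone [12] if

$$(x^*,y-x)\ge0\ \Rightarrow\ (y^*,y-x)\ge0 \tag{1}$$

whenever $x^*\in T(x)$ and $y^*\in T(y)$. We call $T$ *admissible* if it is pseudomonotone, has $w^*$-compact convex values, and is upper hemicontinuous, that is, $w^*$-upper semicontinuous on every segment of $K$. The solution sets of the variational inequality and of its dual are

$$S=\{x\in K:\ \forall y\in K,\ \exists x^*\in T(x):(x^*,y-x)\ge0\},$$

$$S_D=\{x\in K:\ \forall y\in K,\ \forall y^*\in T(y):(y^*,y-x)\ge0\}.$$

With $\Re(K)$ standing for the family of weakly compact convex subsets of $K$, the conditions of [7] are

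$$\exists A\in\Re(K),\ \forall x\in K\setminus A,\ \forall x^*\in T(x),\ \exists y\in A:\ (x^*,x-y)>0, \tag{C1}$$

$$\exists A\in\Re(K),\ \forall x\in K\setminus A,\ \exists y\in A,\ \forall x^*\in T(x):\ (x^*,x-y)>0, \tag{C2}$$

$$\exists A\in\Re(K),\ \forall x\in K\setminus A,\ \exists y\in A,\ \exists y^*\in T(y):\ (y^*,x-y)>0. \tag{C3}$$

The following facts hold in every Banach space [7, Proposition 1, Remarks 2 and 3, Theorem 4].

**Proposition 1** *Let $T$ be admissible. Then:*

*(i) $S=S_D$; in particular, $S$ is closed and convex.*

*(ii) (C3) implies (C2), and (C2) is equivalent to (C1).*

*(iii) If (C1) holds, then $S$ is non-empty and weakly compact.*

We say that a condition is *necessary on $K$* if it holds for every admissible operator on $K$ whose solution set is non-empty and weakly compact. It is *necessary in $X$* if it is necessary on every $K\subseteq X$. By (ii), everything proved below for (C1) also applies to (C2).

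The space $X$ is *weakly compactly generated* (WCG) if it is the closed linear span of a weakly compact set. It has *property (C)* [5], [14] if every family of closed convex sets with empty intersection has a countable subfamily with empty intersection. We write $\operatorname{dens}X$ for the least cardinality of a dense subset of $X$. We write $\tau(X)$ for the least infinite cardinal $\kappa$ such that some set of at most $\kappa$ functionals separates the points of $X$. Thus $\tau(X)=\aleph_0$ means that $X^*$ is $w^*$-separable.

Let $\mathbb N=\{1,2,\dots\}$. A family $\Phi\subseteq\mathbb N^{\mathbb N}$ is *unbounded* if for each $\psi\in\mathbb N^{\mathbb N}$ some $\varphi\in\Phi$ satisfies $\varphi(k)>\psi(k)$ for infinitely many $k$. The least cardinality of such a family is $\mathfrak b$. One has $\aleph_1\le\mathfrak b\le2^{\aleph_0}$, and each of $\mathfrak b=\aleph_1$ and $\mathfrak b>\aleph_1$ is relatively consistent with ZFC [4].

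We need two lemmas on weak compactness. The first is due to James [11]; we recall its short proof.

**Lemma 2** *Let $D\subseteq X$ be bounded and not relatively weakly compact. There are $M\ge1$, points $b_n\in D$ and functionals $g_m\in X^*$, all of norm at most $M$, such that*

$$g_m(b_n)=0\quad(n<m),\qquad 1\le g_m(b_n)\le M\quad(n\ge m). \tag{2}$$

**Proof:** Take $z\in X^{**}\setminus X$ in the $w^*$-closure of $D$, and put $d=\operatorname{dist}(z,X)$. For a finite-dimensional subspace $F\subseteq X$, the restriction of $z$ to $F^\perp$ has norm $\operatorname{dist}(z,F)\ge d$. Given $b_1,\dots,b_{m-1}$, we can therefore choose $g_m$ vanishing at these points, with $\|g_m\|\le2/d$ and $z(g_m)>1$. We then choose $b_m\in D$ with $g_l(b_m)>1$ for all $l\le m$. Any sufficiently large $M$ will do. ■

The second lemma is a form of Dini's theorem.

**Lemma 3** *Let $(q_\alpha)$ be a bounded family in $X^*$, indexed by $\mathbb N$ or by $\omega_1$. Let $D\subseteq X$ and $M\ge1$. Suppose that for each $x\in D$,*

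$$\lim_\alpha q_\alpha(x)=0\qquad\text{and}\qquad 0\le q_\beta(x)\le Mq_\alpha(x)\quad(\alpha\le\beta). \tag{3}$$

*Then $q_\alpha\to0$ uniformly on every weakly compact subset $A$ of the closed convex cone generated by $D$. If the index set is $\omega_1$, then $q_\alpha$ vanishes on $A$ for all large $\alpha$.*

**Proof:** Since the family is bounded, (3) extends to the closed convex cone. For each $n$, finitely many of the weakly open sets $\{q_\alpha<1/n\}$ cover $A$. If $\alpha_n$ is the largest index used, then $0\le q_\beta\le M/n$ on $A$ for all $\beta\ge\alpha_n$. For the last assertion, take $\beta\ge\sup_n\alpha_n$. ■

Note that (2) gives (3) for the functionals $g_m$ and the points $b_n$.

# 3 The dual coercivity condition

Condition (C3) can be treated on each domain separately.

**Theorem 4** *The following are equivalent:*

*(a) Every bounded subset of $K$ is relatively weakly compact.*

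*(b) (C3) is necessary on $K$.*

*(c) (C1) implies (C3) for every admissible operator on $K$.*

*If (a) fails, then (b) and (c) fail for the subdifferential of a Lipschitz convex function on $X$ whose unique minimizer belongs to $K$.*

**Proof:** The implication (a)⇒(b) is the argument of [7, Theorem 5]. Let $S$ be non-empty and contained in $(R-1)B$, and put $A=K\cap RB$. If (C3) fails for this $A$, some $x\in K\setminus A$ satisfies $(y^*,y-x)\ge0$ for all $y\in A$ and $y^*\in T(y)$. The points of $S$ satisfy the same inequalities. By convexity, so does some $z\in K$ with $R-1<\|z\|<R$. By Proposition 1(i), $z$ solves the variational inequality on $A$. Every segment from $z$ to a point of $K$ has an initial part in $A$, so $z\in S$. This contradicts the choice of $R$.

The implication (b)⇒(c) follows from Proposition 1(iii).

Suppose now that (a) fails. After a translation, $0\in K$. Take $b_n\in K$, $g_m$ and $M$ from Lemma 2, and let $P\subseteq K$ be the closed convex hull of $0$ and the $b_n$. For $x\in P$ we have

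$$0\le g_m(x)\le M,\qquad \|x\|\le Mg_1(x),\qquad g_m(x)\to0. \tag{4}$$

For $k,m\in\mathbb N$ and $x\in X$, define

$$h_{k,m}(x)=\frac{2^{-k}}{M}\Big(g_1(x)-\frac1k\Big)-g_m(x),\qquad f(x)=\max\Big\{\operatorname{dist}(x,P),\ \sup_{k,m}\frac{h_{k,m}(x)}{k+m}\Big\}.$$

The affine functions $h_{k,m}$ have a common Lipschitz constant, and $-1\le h_{k,m}(0)<0$. Hence $f$ is convex and Lipschitz, with $f(0)=0$. If $x\in P\setminus\{0\}$, then $g_1(x)>1/k$ for some $k$, so $h_{k,m}(x)>0$ for large $m$. Thus $f>0$ on $X\setminus\{0\}$.

The restriction $T$ of $\partial f$ to $K$ is admissible, and $S=\{0\}$. It satisfies (C1) with $A=\{0\}$, since $(x^*,x)\ge f(x)$ for $x^*\in\partial f(x)$. To see that (C3) fails, fix any $A\in\Re(K)$. Call a pair $(k,m)$ *active* if $f(y)=h_{k,m}(y)/(k+m)$ for some $y\in A\setminus\{0\}$.

We claim that for each $k$ only finitely many pairs $(k,m)$ are active. Otherwise, there are corresponding points $y_m\in A\setminus\{0\}$ for infinitely many $m$. As $A$ is bounded, $f(y_m)\to0$ along these indices. Hence $\operatorname{dist}(y_m,P)\to0$, and so $\liminf g_m(y_m)\ge0$. Since $h_{k,m}(y_m)>0$, it follows that $\liminf g_1(y_m)\ge1/k$. A weak cluster point $y$ of $(y_m)$ then satisfies $g_1(y)\ge1/k$. By weak lower semicontinuity it also satisfies $f(y)=0$, which is impossible. This proves the claim.

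Choose $n_k$ so that $m\le n_k$ whenever $(k,m)$ is active. By Lemma 3, we may also take $n_1$ so large that $g_{n_1}<1/2$ on $A\cap P$. Put

$$x=\sum_{k=1}^\infty2^{-k}b_{n_k}\in P.$$

For $m\le n_k$ we have $g_m(x)\ge2^{-k}$. Therefore $x\notin A$, and by (4), $h_{k,m}(x)<0$ for every active pair.

Let $y\in A\setminus\{0\}$. We have $f(y)>0$, while $h_{k,m}/(k+m)\to0$ uniformly on bounded sets as $k+m\to\infty$. So near $y$, the function $f$ is the maximum of those finitely many functions in its definition which equal $f(y)$ at $y$. Each of them is convex and is non-positive at $x$. Hence $f(y+t(x-y))\le(1-t)f(y)$ for small $t>0$, and $(y^*,x-y)<0$ for all $y^*\in\partial f(y)$.

It remains to consider $y=0$. For $0<t\le1$, (4) gives $h_{k,m}(tx)\le2^{-k}\big(t-\frac1{kM}\big)$, which is positive only if $k>1/(tM)$. Thus $f(tx)\le t\,2^{-1/(tM)}=o(t)$, and $(y^*,x)\le0$ for all $y^*\in\partial f(0)$. So $x$ violates (C3) for the set $A$. ■

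**Corollary 5** *A Banach space is reflexive if and only if (C1), (C2) and (C3) are equivalent for all admissible operators on all its closed convex subsets. It is enough to consider the domain $K=X$.*

# 4 The standard condition: positive results

We say that $y\in K$ *excludes* $x\in K$ if $(x^*,x-y)>0$ for all $x^*\in T(x)$. By definition, $S$ consists of the points which no $y$ excludes. The next lemma rests on the fact that an excluding point may be moved towards a solution.

**Lemma 6** *Let $T$ be admissible, with $S$ non-empty and weakly compact. Suppose that $W_n\subseteq K$, $n\in\mathbb N$, are weakly compact, and that every $x\in K\setminus S$ is excluded by a point of $\bigcup_nW_n$. Then (C1) holds.*

**Proof:** We may assume that $0\in S$. Choose $t_n\in(0,1]$ with $t_nW_n\subseteq n^{-1}B$. Every weak neighbourhood of $0$ contains all but finitely many of the sets $t_nW_n$, so $S\cup\bigcup_nt_nW_n$ is weakly compact. By Krein's theorem, its closed convex hull $A$ belongs to $\Re(K)$.

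Let $x\in K\setminus A$, and let $y\in W_n$ exclude $x$. Since $0\in S_D$, every $x^*\in T(x)$ satisfies

$$(x^*,x-t_ny)=(1-t_n)(x^*,x)+t_n(x^*,x-y)>0.\qquad ■$$

The use of $\mathfrak b$ in part (ii) below is known from the study of subspaces of WCG spaces; see [1].

**Theorem 7** *Condition (C1) is necessary in $X$ in each of the following cases:*

*(i) $X$ is reflexive.*

*(ii) $X$ is a closed subspace of a WCG space and $\operatorname{dens}X<\mathfrak b$.*

*(iii) $X$ has property (C) and $\tau(X)=\aleph_0$.*

**Proof:** Let $T$ be admissible on $K$, with $S$ non-empty and weakly compact. In each case we verify the hypothesis of Lemma 6.

(i) This is the case treated in [7]. Take $W_n=K\cap nB$.

(ii) For $x\in K\setminus S$, the points which exclude $x$ form a non-empty, relatively norm-open subset of $K$, because $T(x)$ is $w^*$-compact. So it suffices to cover a dense set $D\subseteq K$ by countably many weakly compact subsets of $K$. We may take $|D|<\mathfrak b$.

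Let $Z\supseteq X$ be WCG. Choose an absolutely convex, weakly compact $W\subseteq Z$ with $\bigcup_nnW$ dense in $Z$. For each $x\in D$ there is $\varphi_x\in\mathbb N^{\mathbb N}$ with $x\in\varphi_x(k)W+2^{-k}B_Z$ for all $k$. As $|D|<\mathfrak b$, a single $\psi$ eventually dominates every $\varphi_x$. Hence $D$ is covered by the sets

$$W_n=K\cap\bigcap_{k}\big((\psi(k)+n)W+2^{-k}B_Z\big).$$

Each $W_n$ is bounded, closed and convex. Its $w^*$-closure in $Z^{**}$ lies in $\bigcap_k(Z+2^{-k}B_{Z^{**}})=Z$, so it is weakly compact.

(iii) Let $F\subseteq X^*$ be countable, separate points, and be closed under rational linear combinations. The set $S$ is convex and compact in the Hausdorff topology $\sigma(X,\operatorname{span}F)$. Hence each $x\notin S$ is strictly separated from $S$ by a member of $\operatorname{span}F$. As $S$ is bounded, this member can be chosen in $F$. It follows that $K\setminus S$ is the union of the countably many closed convex sets

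$$L=\{x\in K:f(x)\ge r\},\qquad f\in F,\quad r\in\mathbb Q,\quad r>\max_Sf.$$

Fix such an $L$. Since $L\cap S_D=\emptyset$, the closed convex sets

$$\{x\in L:(y^*,y-x)\ge0\},\qquad y\in K,\ y^*\in T(y),$$

have empty intersection. By property (C), countably many of them already have empty intersection. Letting $L$ vary, we obtain countably many pairs $(y_n,y_n^*)$ in the graph of $T$ such that each $x\in K\setminus S$ satisfies $(y_n^*,x-y_n)>0$ for some $n$. By (1), this $y_n$ excludes $x$. Take $W_n=\{y_n\}$. ■

# 5 The standard condition: two obstructions

We show first that property (C) is indispensable. We use an uncountable analogue of Lemma 2. The first step of its proof is an argument of Pol [14].

**Lemma 8** *Suppose that $X$ fails property (C). Then there are $g\in X^*$ and bounded families $(v_\alpha)_{\alpha<\omega_1}$ in $X$ and $(q_\alpha)_{\alpha<\omega_1}$ in $X^*$ such that*

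$$g(v_\alpha)=q_\alpha(v_\alpha)=1,\qquad q_\alpha(v_\beta)=0\quad(\beta<\alpha),\qquad q_\alpha(v_\beta)\ge2\quad(\beta>\alpha). \tag{5}$$

**Proof:** There is a family $\mathcal C$ of non-empty closed convex sets, closed under countable intersections, whose intersection is empty. Call a closed convex set *large* if it meets every member of $\mathcal C$. Some ball $\rho B$ is large: otherwise we could choose members of $\mathcal C$ missing $B,2B,\dots$, and their intersection would be empty.

There are a large set $D\subseteq\rho B$ and $\varepsilon>0$ such that no set $D\cap(x+\varepsilon B)$ is large. Otherwise we could construct a decreasing sequence of large sets with diameters tending to zero. Their common point would belong to every member of $\mathcal C$.

Let $Y$ be a separable subspace of $X$ with a dense sequence $(y_n)$. For each $n$, choose a member of $\mathcal C$ which misses $D\cap(y_n+\varepsilon B)$, and let $C\in\mathcal C$ be the intersection of these members. Then $\operatorname{dist}(D\cap C,Y)\ge\varepsilon$. By separation, there is $q\in X^*$ with

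$$q|_Y=0,\qquad\|q\|\le1/\varepsilon,\qquad q\ge1\ \text{ on }D\cap C. \tag{6}$$

Apply this first with $Y=\{0\}$. Call the resulting functional $g$, and the resulting set $D\cap C$ by the name $D_0$. Then $1\le g\le\rho/\varepsilon$ on $D_0$.

We construct $v_\alpha$, $q_\alpha$ and sets $C_\alpha\in\mathcal C$ with $q_\alpha\ge2g$ on $D_0\cap C_\alpha$ by transfinite induction. At stage $\alpha<\omega_1$, the convex set $D_\alpha=D_0\cap\bigcap_{\beta<\alpha}C_\beta$ is non-empty. Pick $y\in D_\alpha$. Apply (6) to the span of $y$ and the $v_\beta$, $\beta<\alpha$, and multiply the functional by $2\rho/\varepsilon$. This gives $q_\alpha$ and $C_\alpha$, with $\|q_\alpha\|\le2\rho/\varepsilon^2$.

Pick $y'\in D_\alpha\cap C_\alpha$. The functional $g-q_\alpha$ is positive at $y$ and negative at $y'$, so it vanishes at some $z\in[y,y']\subseteq D_\alpha$. Put $v_\alpha=z/g(z)$. Then $\|v_\alpha\|\le\rho$ and $g(v_\alpha)=q_\alpha(v_\alpha)=1$. For $\beta<\alpha$ we have $z\in D_0\cap C_\beta$, whence $q_\beta(v_\alpha)\ge2$. ■

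The triangular pattern in the next proof resembles that of Gossez's operator on $\ell_1$ [9].

**Theorem 9** *Suppose that $X$ fails property (C). Then there are a bounded closed convex set $K$ and a monotone admissible operator on $K$ such that $S=\{0\}$ and (C1) fails.*

**Proof:** With the notation of Lemma 8, put $p_\alpha=g-q_\alpha$. By (5),

$$p_\alpha(v_\alpha)=0,\qquad p_\alpha(v_\beta)+p_\beta(v_\alpha)\le0\qquad(\alpha,\beta<\omega_1).$$

Hence $G=\{(0,0)\}\cup\{(v_\alpha,p_\alpha):\alpha<\omega_1\}$ is a monotone subset of $X\times Q$, where $Q$ is a suitable closed ball of $X^*$.

By Zorn's lemma, $G$ is contained in a set which is maximal among the monotone subsets of $X\times Q$. Let $T$ be the operator with this graph. The Debrunner–Flor theorem [8] states that, when $Q$ is convex and $w^*$-compact, for every monotone subset of $X\times Q$ and every $x\in X$ some pair $(x,x^*)$ with $x^*\in Q$ can be added without destroying monotonicity. So $T(x)\ne\emptyset$ for all $x$. By maximality, $T$ has convex values and its graph is closed in the product of the norm and $w^*$ topologies. As $Q$ is $w^*$-compact, $T$ is norm-to-$w^*$ upper semicontinuous with $w^*$-compact values.

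Let $K$ be the closed convex hull of $0$ and the $v_\alpha$, and restrict $T$ to $K$. The restriction is admissible. With $\rho=\sup_\alpha\|v_\alpha\|$, we have $\|x\|\le\rho g(x)$ on $K$. By (5) and boundedness, Lemma 3 applies to the $q_\alpha$ and the $v_\beta$. Thus, for each weakly compact $A\subseteq K$,

$$q_\alpha=0\ \text{ and }\ p_\alpha=g\ \text{ on }A,\quad\text{for all large }\alpha. \tag{7}$$

Since $0\in T(0)$, we have $0\in S$. If $x\in S=S_D$, then $p_\alpha(x)\le p_\alpha(v_\alpha)=0$ for all $\alpha$. Taking $A=\{x\}$ in (7), we get $g(x)\le0$, so $x=0$.

Finally, let $A\in\Re(K)$ and take $\alpha$ as in (7). Then $v_\alpha\notin A$, because $q_\alpha(v_\alpha)=1$. Moreover $p_\alpha\in T(v_\alpha)$, and $(p_\alpha,v_\alpha-y)=-g(y)\le0$ for all $y\in A$. So (C1) fails. ■

The second obstruction occurs even in WCG spaces. We prepare for it with the standard transfinite version of Mazur's construction of basic sequences (see [10]).

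**Lemma 10** *Let $\tau(X)\ge\mathfrak b$, let $Y\subseteq X$ be a separable subspace, and let $(g_m)$ be a sequence in $X^*$. There is a biorthogonal system $(e_\alpha,e_\alpha^*)_{\alpha<\mathfrak b}$ such that*

$$\|e_\alpha\|=1,\qquad\|e^*_\alpha\|\le2,\qquad e_\alpha^*|_Y=0,\qquad g_m(e_\alpha)=0,$$

*and such that the $e_\alpha^*$ separate the points of the closed linear span $E$ of the $e_\alpha$.*

**Proof:** We choose the $e_\alpha$ inductively, writing $X_\alpha$ for the closed span of $Y\cup\{e_\beta:\beta<\alpha\}$. At stage $\alpha<\mathfrak b$, take a subset $N_\alpha$ of the dual unit ball, of cardinality at most $\max(\aleph_0,|\alpha|)$, such that $\|x\|=\sup_{f\in N_\alpha}f(x)$ on $X_\alpha$. The $g_m$ and the members of $\bigcup_{\beta\le\alpha}N_\beta$ are fewer than $\tau(X)$ in number. So they all vanish at some unit vector $e_\alpha$.

If $x\in X_\alpha$ and $z\in\operatorname{span}\{e_\beta:\beta\ge\alpha\}$, then $N_\alpha$ annihilates $z$, so $\|x\|\le\|x+z\|$. Hence for $\alpha\le\mathfrak b$ there is a projection $P_\alpha$ of $X_{\mathfrak b}$ onto $X_\alpha$, of norm at most one, which annihilates $e_\beta$ for $\beta\ge\alpha$. Define $e^*_\alpha$ by $(P_{\alpha+1}-P_\alpha)x=e_\alpha^*(x)e_\alpha$, and extend it to $X$ with the same norm.

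Only the last assertion remains to be checked. For a limit ordinal $\lambda\le\mathfrak b$ we have $P_\alpha x\to P_\lambda x$ as $\alpha\uparrow\lambda$. Indeed, this holds on a dense subspace, and the projections are uniformly bounded. If $x\in E$ and all $e^*_\alpha(x)$ vanish, then $P_0x=0$, and by induction $P_\alpha x=0$ for all $\alpha\le\mathfrak b$. Thus $x=0$. ■

We now attach to each member of an unbounded family a point $u_\varphi$ whose tails decay at a corresponding rate. A weakly compact set will have to miss one of the directions $u_\varphi$ entirely, whereas (C1) will require all of them. The coding of elements of $\mathbb N^{\mathbb N}$ by vectors is in the spirit of Rosenthal's non-WCG subspace of a WCG space [15].

**Theorem 11** *Let $X$ be non-reflexive, with $\tau(X)\ge\mathfrak b$. Then there are a closed convex set $K$ and a single-valued, monotone, Lipschitz operator $T:K\to X^*$ such that $S=\{0\}$ and (C1) fails.*

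**Proof:** Take $b_n$, $g_m$ and $M$ from Lemma 2, and apply Lemma 10 with $Y=\operatorname{span}\{b_n\}$. Let $\Phi$ be an unbounded family of cardinality $\mathfrak b$. Reindex the biorthogonal system by $\Phi\times\{0,1,2,\dots\}$. For $\varphi\in\Phi$ and $n\ge1$, put

$$u_\varphi=e_{\varphi,0}+\sum_{k=1}^\infty2^{-k}b_{\varphi(k)},\qquad r_\varphi=e^*_{\varphi,0},\qquad v_{\varphi,n}=2^ne_{\varphi,n},\qquad s_{\varphi,n}=2^{-n}e^*_{\varphi,n}.$$

The functionals $r_\varphi,s_{\varphi,n}$ are biorthogonal to the vectors $u_\varphi,v_{\varphi,n}$. Let $K$ be the closed convex hull of $0$ and these vectors. The following inequalities hold at the generating points, and hence at every $x\in K$:

$$r_\varphi(x)\ge0,\qquad s_{\varphi,n}(x)\ge0,\qquad\sum_\varphi r_\varphi(x)+\sum_{\varphi,n}s_{\varphi,n}(x)\le1, \tag{8}$$

$$\operatorname{dist}(x,E)\le Mg_1(x),\qquad r_\varphi(x)\le g_1(x), \tag{9}$$

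$$2^{-k}r_\varphi(x)\le g_m(x)\quad\text{whenever }m\le\varphi(k). \tag{10}$$

We claim that every weakly compact $A\subseteq K$ is annihilated by some $r_\varphi$. By (2), the functionals $g_m$ satisfy (3) at the generating points of $K$. Lemma 3 therefore gives integers $\psi(k)$ with $g_{\psi(k)}\le4^{-k}$ on $A$. Choose $\varphi\in\Phi$ with $\varphi(k)>\psi(k)$ for infinitely many $k$. For each such $k$, (10) gives $0\le r_\varphi\le2^{-k}$ on $A$. This proves the claim.

Define

$$T(x)=g_1(x)\,g_1+\sum_{\varphi,n}\Big(2r_\varphi(x)s_{\varphi,n}(x)\,s_{\varphi,n}-s_{\varphi,n}(x)^2\,r_\varphi\Big).$$

By (8), the series converges absolutely in $X^*$. For $x,x'\in K$, abbreviate $r_\varphi(x),s_{\varphi,n}(x)$ to $r,s$, and the values at $x'$ to $r',s'$. With $\delta=\|x-x'\|$, we have $|r-r'|\le2\delta$ and $|s-s'|\le2^{1-n}\delta$. So (8) yields

$$\sum_{\varphi,n}|rs-r's'|\le\sum_{\varphi,n}|r-r'|\,s+\sum_{\varphi,n}r'\,|s-s'|\le4\delta,\qquad\sum_{\varphi,n}|s^2-s'^2|\le2\delta.$$

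Thus $T$ is Lipschitz. From the identity

$$2(rs-r's')(s-s')-(s^2-s'^2)(r-r')=(r+r')(s-s')^2$$

we obtain

$$(T(x)-T(x'),x-x')=g_1(x-x')^2+\sum_{\varphi,n}(r+r')(s-s')^2\ge0.$$

So $T$ is monotone, and in particular admissible.

Since $T(0)=0$, we have $0\in S$. Let $x\in S$. Testing with $y=0$ gives

$$0\ge(T(x),x)=g_1(x)^2+\sum_{\varphi,n}r_\varphi(x)s_{\varphi,n}(x)^2.$$

Hence $g_1(x)=0$ and $(T(x),x)=0$. By (9), $x\in E$ and all $r_\varphi(x)$ vanish. Testing with $y=u_\varphi$ now gives $-\sum_ns_{\varphi,n}(x)^2\ge0$. Thus all the biorthogonal functionals vanish at $x$, and $x=0$ by Lemma 10.

Finally, let $A\in\Re(K)$. Choose $\varphi$ with $r_\varphi=0$ on $A$, and then $n$ so large that $x=v_{\varphi,n}\notin A$. We have $T(x)=-r_\varphi$, so $(T(x),x-y)=r_\varphi(y)=0$ for all $y\in A$. Hence (C1) fails. ■

**Remark 12** *In $X=\ell_1\oplus\ell_2(\Gamma)$ with $|\Gamma|=\mathfrak b$, one can take $K$ to be a closed convex cone and $T$ to be a bounded, linear, monotone operator on $X$. The counterexample is then a linear complementarity problem.*

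Indeed, let $b_n$ be the unit vectors of $\ell_1$, and let $g_m$ be the sum of the $\ell_1$-coordinates of index at least $m$. Index the unit vectors of $E=\ell_2(\Gamma)$ by $\Phi\times\{0,1\}$. Define $u_\varphi,r_\varphi$ as above, and put $v_\varphi=e_{\varphi,1}$ and $s_\varphi=e^*_{\varphi,1}$. Let $K$ be the closed convex cone generated by the $u_\varphi$ and $v_\varphi$, and let

$$T(x)=g_1(x)\,g_1+\sum_\varphi\big(r_\varphi(x)\,s_\varphi-s_\varphi(x)\,r_\varphi\big).$$

This operator is bounded and linear, and $(T(x),x)=g_1(x)^2$. On $K$ the functionals $r_\varphi,s_\varphi$ are non-negative, and (9), (10) and the claim remain valid. If $x\in S$, testing with $0$ gives $x\in E$ and $r_\varphi(x)=0$. Testing with $u_\varphi$ then gives $s_\varphi(x)=0$. So $S=\{0\}$. If $r_\varphi$ vanishes on $A\in\Re(K)$, the point $tv_\varphi$ violates (C1) for large $t$, because $T(tv_\varphi)=-tr_\varphi$.

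# 6 The spaces in which the standard condition is necessary

Theorems 7, 9 and 11 together give the classification announced in the Introduction.

**Theorem 13** *Let $X$ be a Banach space. If (C1) is necessary in $X$, then $X$ has property (C). Moreover:*

*(i) If $\tau(X)=\aleph_0$, then (C1) is necessary in $X$ if and only if $X$ has property (C).*

*(ii) If $\tau(X)\ge\mathfrak b$, then (C1) is necessary in $X$ if and only if $X$ is reflexive.*

*(iii) If $X$ is a closed subspace of a WCG space, then (C1) is necessary in $X$ if and only if $X$ is reflexive or $\operatorname{dens}X<\mathfrak b$.*

**Proof:** The first assertion is Theorem 9. Together with Theorem 7(iii), it gives (i). Theorems 7(i) and 11 give (ii). For an infinite-dimensional closed subspace of a WCG space one has $\tau(X)=\operatorname{dens}X$ [10, Chapter 5]. Hence (iii) follows from (ii) and Theorem 7(ii). ■

**Remark 14** *In a separable non-reflexive space, such as $c_0$, $\ell_1$, $L_1[0,1]$ or $C[0,1]$, condition (C1) is necessary and (C3) is not. The same holds in the non-separable space of right-continuous functions with left limits on $[0,1]$, with the supremum norm: it has property (C) [14], and the evaluations at rational points separate its elements. None of the three conditions is necessary in $\ell_\infty$, $L_\infty[0,1]$ or $C[0,1]^*$. These spaces contain $\ell_1(\omega_1)$, where the closed convex hulls of the tails of the unit vector basis violate property (C).*

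The only spaces not decided by Theorem 13 are those which have property (C), satisfy $\aleph_0<\tau(X)<\mathfrak b$, and do not embed in a WCG space. We do not have a characterization for them. If $\mathfrak b=\aleph_1$ there are no such spaces, and the resulting classification is in fact equivalent to this assumption.

**Corollary 15** *The following statements are equivalent:*

*(a) $\mathfrak b=\aleph_1$.*

*(b) For every Banach space $X$, condition (C1) is necessary in $X$ if and only if either $X$ is reflexive, or $X$ has property (C) and $X^*$ is $w^*$-separable.*

*(c) Condition (C1) is not necessary in $c_0(\omega_1)$.*

*(d) In $\ell_1\oplus\ell_2(\omega_1)$ there are a closed convex cone and a bounded, linear, monotone operator for which $S=\{0\}$ and (C1) fails.*

*In particular, these statements hold under the Continuum Hypothesis, and they are independent of ZFC, provided that ZFC is consistent.*

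**Proof:** Under (a), every space falls under part (i) or part (ii) of Theorem 13, and (b) follows with the help of Theorem 7(i). Also, (a) implies (d) by Remark 12. The space $c_0(\omega_1)$ is not reflexive, and its dual is not $w^*$-separable, since each functional has countable support. So (b) implies (c). Finally, both $c_0(\omega_1)$ and $\ell_1\oplus\ell_2(\omega_1)$ are WCG spaces of density $\aleph_1$. If $\mathfrak b>\aleph_1$, then Theorem 7(ii) shows that (c) and (d) both fail. ■

# References

[1] A. Avilés, "The number of weakly compact sets which generate a Banach space", *Israel Journal of Mathematics* 159 (2007) 189-204.

[2] M. Bianchi, N. Hadjisavvas and S. Schaible, "Minimal coercivity conditions and exceptional families of elements in quasimonotone variational inequalities", *Journal of Optimization Theory and Applications* 122 (2004) 1-17.

[3] M. Bianchi and R. Pini, "Coercivity conditions for equilibrium problems", *Journal of Optimization Theory and Applications* 124 (2005) 79-92.

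[4] A. Blass, "Combinatorial cardinal characteristics of the continuum", in *Handbook of Set Theory* (Springer, Dordrecht, 2010) 395-489.

[5] H.H. Corson, "The weak topology of a Banach space", *Transactions of the American Mathematical Society* 101 (1961) 1-15.

[6] J.-P. Crouzeix, "Pseudomonotone variational inequality problems: existence of solutions", *Mathematical Programming* 78 (1997) 305-314.

[7] A. Daniilidis and N. Hadjisavvas, "Coercivity conditions and variational inequalities", *Mathematical Programming* 86 (1999) 433-438.

[8] H. Debrunner and P. Flor, "Ein Erweiterungssatz für monotone Mengen", *Archiv der Mathematik* 15 (1964) 445-447.

[9] J.-P. Gossez, "On the range of a coercive maximal monotone operator in a nonreflexive Banach space", *Proceedings of the American Mathematical Society* 35 (1972) 88-92.

[10] P. Hájek, V. Montesinos, J. Vanderwerff and V. Zizler, *Biorthogonal Systems in Banach Spaces* (Springer, New York, 2008).

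[11] R.C. James, "Weak compactness and reflexivity", *Israel Journal of Mathematics* 2 (1964) 101-119.

[12] S. Karamardian, "Complementarity problems over cones with monotone and pseudomonotone maps", *Journal of Optimization Theory and Applications* 18 (1976) 445-454.

[13] J. Orihuela and M. Ruiz Galán, "A coercive James's weak compactness theorem and nonlinear variational problems", *Nonlinear Analysis* 75 (2012) 598-611.

[14] R. Pol, "On a question of H.H. Corson and some related problems", *Fundamenta Mathematicae* 109 (1980) 143-154.

[15] H.P. Rosenthal, "The heredity problem for weakly compactly generated Banach spaces", *Compositio Mathematica* 28 (1974) 83-111.

[16] Y. Tang, S. Zhang and T. Guo, "Some nonlinear characterizations of reflexive Banach spaces", arXiv:2110.05257 (2021).
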